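# A SHORT PROOF OF THE CESARI–SURYANARAYANA EXISTENCE THEOREM FOR PARETO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A short proof is given of the existence theorem of Cesari and Suryanarayana for Pareto-Lagrange problems, under their original hypotheses. The cost takes values in a reflexive Banach space ordered by a cone with the angle property, and the augmented velocity sets have property (Q). The proof uses the vector structure of the cost only at one point of the measure space at a time. No vector valued limit of the cost integrands is constructed as a function, and one application each of Mazur's theorem and Fatou's lemma is enough. The existence theorem for Pareto-Mayer problems follows. An example shows that reflexivity cannot simply be omitted. In the appendix, property (Q) is replaced by convexity and property (K) for finite dimensional costs and velocities.

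**1. Introduction.** When several costs compete, or when the cost $I$ lies in an ordered Banach space $Z$, one looks for an admissible element whose cost cannot be lowered in the given ordering. Such an element is a Pareto minimum. For control problems with finite dimensional cost, existence was studied by Olech [14]. Cesari and Suryanarayana [7] treated reflexive spaces $Z$, with side conditions given by abstract operator equations. Avgerinos and Papageorgiou [1] later considered infinite dimensional control systems with cost in a separable reflexive Banach lattice.

Our purpose is to simplify the proof of the main result of [7], its Theorem 8.1, with no added hypothesis. In particular, the spaces of costs and velocities need not be separable, and the space of velocities need not be reflexive.

The proof in [7] rests on a lower closure theorem for orientor fields, which produces a Bochner integrable $Z$-valued limit of the cost integrands. It uses a doubly indexed family of convex combinations, two applications of Fatou's lemma, and two successive weak limits in $Z$. These limits are taken along subsequences which depend on the point, and the measurability of the resulting function is not verified there. A control is then obtained from the implicit function theorem of McShane and Warfield [12]. Measurable vector valued limits can be produced by the later methods of Balder [2] and Balder and Hess [3], but these require extensions of Komlós' theorem to infinite dimensions.

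We show that no such limit function is needed. We form only a real valued lower limit $\theta(t)$, whose measurability is evident. At each fixed $t$, a weak cluster point in $Z$ shows that some control value has the required velocity and a scalar cost at most $\theta(t)$. This cluster point is then discarded. The control is chosen from the scalar inequality alone, and its vector cost is automatically integrable. One estimate, (3.1) below, supplies the lower bound for Fatou's lemma, the cluster point, and this final integrability.

The tools are not new. The use of Mazur's theorem with Fatou's lemma comes from the scalar theory of Berkovitz [4] and Cesari [5]; see also [9, Chapter VIII]. Scalarization, and the use of the angle property to obtain pointwise weak compactness, are taken from [7]. Selection by a least parameter is the device of [12]. Our contribution is the shorter route through these tools. No closure, lower closure, or selection theorem is assumed.

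§§2 and 3 contain the hypotheses and the basic estimate. The proof consists of Lemma 4.1, Theorem 5.1, and the few lines under Theorem 6.1. We also obtain the Pareto-Mayer theorem [7, Theorem 6.1] and, in the appendix, the finite dimensional supplement which [7] quotes from [8]. The other variants in [7] are not considered.

**2. Cones and orderings.** Let $Z$ be a real Banach space and $\Lambda$ a closed convex cone in $Z$. We write $z\le_\Lambda z'$ if $z'-z\in\Lambda$. A map $I:\Omega\to Z$ has a *Pareto minimum* at $\omega_0$ if $I[\omega]\le_\Lambda I[\omega_0]$ implies $I[\omega]=I[\omega_0]$.

The cone has the *angle property* if there are $a\in Z^*$, $a\ne0$, and $0<\varepsilon\le1$ such that $a\lambda\ge\varepsilon\|a\|\,\|\lambda\|$ for $\lambda\in\Lambda$. Dividing $a$ by $\varepsilon\|a\|$, we shall write this as

$$\|\lambda\|\le a\lambda,\qquad \lambda\in\Lambda. \tag{2.1}$$

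Every minimum point $\omega_0$ of the real functional $aI$ is then a Pareto minimum. Indeed, if $\lambda=I[\omega_0]-I[\omega]\in\Lambda$, then $\|\lambda\|\le a\lambda\le0$.

**3. Notations.** The setting is that of [7, §§5, 8]. Let $G$ be a metric space with a finite complete measure $\mu$ for which Borel sets are measurable. Let $(Y,d)$ and $U$ be $\sigma$-compact metric spaces, and let $B$ be a Banach space. For Banach space valued functions, "measurable" means strongly measurable, and integrals are Bochner integrals.

Let $A\subset G\times Y$ have nonempty sections $A(t)$, and let nonempty sets $U(t,y)\subset U$ be given for $(t,y)\in A$. Put

$$S=\{(t,y,u)\mid (t,y)\in A,\ u\in U(t,y)\}.$$

Given $f:S\to B$ and $g:S\to Z$, put

$$\bar Q(t,y)=\{(g(t,y,u)+\lambda,\ f(t,y,u))\mid u\in U(t,y),\ \lambda\in\Lambda\}\subset Z\times B.$$

We shall use three conditions.

(C) For every $\varepsilon>0$ there is a compact $K\subset G$ with $\mu(G-K)<\varepsilon$ such that the parts $A_K$, $S_K$ of $A$, $S$ with $t\in K$ are closed, and the restrictions of $f$, $g$ to $S_K$ are continuous into the weak topologies of $B$, $Z$.

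($\alpha_0$) There is a function $\phi:G\to Z$ with $\|\phi(\cdot)\|\in L_1(G)$ such that $g(t,y,u)\in\phi(t)+\Lambda$ on $S$.

(Q) For almost every $t$ and every $y_0\in A(t)$,

$$\bar Q(t,y_0)=\bigcap_{\delta>0}\operatorname{cl}\operatorname{co}\bigcup\{\bar Q(t,y)\mid y\in A(t),\ d(y,y_0)\le\delta\}.$$

Under (2.1) and ($\alpha_0$), let $m(t)=(1+\|a\|)\|\phi(t)\|$, so that $m\in L_1(G)$. If $z\in\phi(t)+\Lambda$, then $\|z\|\le\|\phi(t)\|+a(z-\phi(t))$. Hence

$$\|z\|\le az+m(t)\qquad\text{for all } z\in\phi(t)+\Lambda. \tag{3.1}$$

This applies to all values $g(t,y,u)$ with the given $t$, and to their convex combinations.

Let $G_0$ be the union of the sets $K$ given by (C) for $\varepsilon=1,1/2,1/3,\dots$. Then $G_0$ is separable, $\mu(G-G_0)=0$, and $A(t)$ is closed for $t\in G_0$. Since $Y$ and $U$ are $\sigma$-compact, the part $S_0$ of $S$ with $t\in G_0$ is a union of compact sets $S_1,S_2,\dots$, on each of which $f$ and $g$ are weakly continuous.

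It follows that $g(S_0)$ lies in a separable subspace of $Z$, namely the closed span of the images of countable dense subsets of the $S_i$. By Pettis' theorem, a weakly measurable, almost separably valued function is measurable. Thus $g(t,y(t),u(t))$ is measurable whenever $y,u$ are measurable and $(t,y(t),u(t))\in S$ a.e.

Now let $(X,\tau)$ be a topological space and $X_0\subset X$. Let $L$ map $X_0$ into $L_1(G,B)$, and let $M$ map $X_0$ into the measurable $Y$-valued functions on $G$. A pair $(x,u)$, with $x\in X_0$ and $u:G\to U$ measurable, is *admissible* if

$$(t,Mx(t),u(t))\in S,\qquad Lx(t)=f(t,Mx(t),u(t))\quad\text{a.e.},$$

and $\|g(\cdot,Mx(\cdot),u(\cdot))\|\in L_1(G)$. Its cost is

$$I[x,u]=\int_G g(t,Mx(t),u(t))\,d\mu.$$

For a class $\Omega$ of admissible pairs, $\{x\}_\Omega$ is the set of their first components. The class is *closed* if the following holds: whenever $(x_k,u_k)\in\Omega$, $x_k\to x$, and $(x,u)$ is admissible, there is a pair $(x,\bar u)\in\Omega$ with $I[x,\bar u]\le_\Lambda I[x,u]$.

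Finally, let $T$ stand for $L$ or $M$. Convergence of $Tx_k$ means weak convergence in $L_1(G,B)$ for $L$, and convergence in measure for $M$. The operator $T$ has

(a) the *closure property* if $x_k,x\in X_0$, $x_k\to x$, $Tx_k\to v$ imply $Tx=v$;

(b) the *closed graph property* if $x_k\in X_0$, $x_k\to x\in X$, $Tx_k\to v$ imply $x\in X_0$ and $Tx=v$;

(c) the *convergence property* relative to $\{x\}_\Omega$ if $x_k\in\{x\}_\Omega$, $x_k\to x\in X$ imply that a subsequence of $Tx_k$ converges.

**4. A preliminary lemma.** We need a form of Filippov's lemma with one scalar inequality. We prove it by the method of McShane and Warfield [12].

**LEMMA 4.1.** *Assume* (C), *and let $a\in Z^*$. Let $y:G\to Y$, $\xi:G\to B$, and $\theta:G\to\mathbb R$ be measurable. Suppose that for almost every $t$ there is $v\in U$ with*

$$(t,y(t),v)\in S,\qquad f(t,y(t),v)=\xi(t),\qquad ag(t,y(t),v)\le\theta(t). \tag{4.1}$$

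*Then there is a measurable $u:G\to U$ such that $v=u(t)$ satisfies* (4.1) *a.e.*

**PROOF.** Every nonempty compact metric space is a continuous image of the Cantor set [11, Theorem 4.18]. For each nonempty $S_i$, map a copy of the Cantor set in $[2i,2i+1]$ onto $S_i$. This gives a closed set $D\subset[0,\infty)$ and a continuous map $\psi=(\psi_1,\psi_2,\psi_3)$ of $D$ onto $S_0$, with $f\circ\psi$ and $g\circ\psi$ weakly continuous.

For almost every $t$, the numbers $s\in D$ satisfying

$$\psi_1(s)=t,\qquad\psi_2(s)=y(t),\qquad f(\psi(s))=\xi(t),\qquad ag(\psi(s))\le\theta(t)$$

form a nonempty closed set. Let $\sigma(t)$ be the least of them. Then $\sigma(t)\le r$ if and only if $(t,y(t),\xi(t),\theta(t))$ belongs to

$$F_r=\{(\psi_1(s),\psi_2(s),f(\psi(s)),b)\mid s\in D\cap[0,r],\ b\ge ag(\psi(s))\}.$$

This set is closed in $G_0\times Y\times B\times\mathbb R$. Indeed, if a sequence of its points converges, then a subsequence of the parameters $s$ converges in $D\cap[0,r]$, and its limit is a parameter for the limit point.

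Outside a null set, the four components of $t\mapsto(t,y(t),\xi(t),\theta(t))$ are measurable and separably valued. So the inverse image of $F_r$ is measurable, and therefore $\sigma$ is measurable. Take $u=\psi_3\circ\sigma$, extended by a constant on the remaining null set. ∎

**5. A lower closure theorem.** We now come to the main step.

**THEOREM 5.1.** *Let $Z$ be reflexive, and assume* (2.1), (C), ($\alpha_0$), *and* (Q). *Let $y_k,u_k$ be measurable, with $(t,y_k(t),u_k(t))\in S$ a.e., and let*

$$\xi_k(t)=f(t,y_k(t),u_k(t)),\qquad \eta_k(t)=g(t,y_k(t),u_k(t))$$

*be integrable. Suppose that $y_k\to y$ in measure, $\xi_k\to\xi$ weakly in $L_1(G,B)$, and $\int_G a\eta_k\,d\mu\to j\in\mathbb R$. Then there is a measurable $u$ such that*

$$(t,y(t),u(t))\in S,\qquad f(t,y(t),u(t))=\xi(t)\quad\text{a.e.},$$

*the function $\eta(t)=g(t,y(t),u(t))$ is integrable, and $\int_G a\eta\,d\mu\le j$.*

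**PROOF.** Passing to a subsequence, we may assume that $y_k\to y$ a.e. By Mazur's theorem, closed convex sets are weakly closed. Hence for each $n$ there is a finite convex combination

$$(\bar\eta_n,\bar\xi_n)=\sum_{k\ge n}c_{nk}(\eta_k,\xi_k)\qquad\text{with}\qquad\|\bar\xi_n-\xi\|_{L_1}\le2^{-n}.$$

These bounds are summable, so $\bar\xi_n(t)\to\xi(t)$ a.e. Also $\int_G a\bar\eta_n\,d\mu\to j$, and $a\bar\eta_n\ge-m$ by (3.1). By Fatou's lemma,

$$\theta(t)=\liminf_{n\to\infty}a\bar\eta_n(t)$$

is integrable, and $\int_G\theta\,d\mu\le j$.

Fix $t\in G_0$ outside all the exceptional null sets, so that in particular $\theta(t)$ is finite. Since $A(t)$ is closed, $y(t)\in A(t)$. Take a subsequence along which $a\bar\eta_n(t)\to\theta(t)$. By (3.1), $\bar\eta_n(t)$ is bounded along it. By reflexivity, a further subsequence converges weakly to some $w\in Z$, and $aw=\theta(t)$.

Let $\delta>0$. Since $y_k(t)\to y(t)$, for all large $n$ the point $(\bar\eta_n(t),\bar\xi_n(t))$ lies in

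$$\operatorname{cl}\operatorname{co}\bigcup\{\bar Q(t,y')\mid y'\in A(t),\ d(y',y(t))\le\delta\}.$$

This set is weakly closed, so it contains $(w,\xi(t))$. By (Q), we have found $w$ with

$$(w,\xi(t))\in\bar Q(t,y(t)),\qquad aw\le\theta(t). \tag{5.1}$$

By the definition of $\bar Q$, there is $v\in U(t,y(t))$ with $f(t,y(t),v)=\xi(t)$ and $g(t,y(t),v)\le_\Lambda w$. Since $a\ge0$ on $\Lambda$, this $v$ satisfies (4.1), a condition in which $w$ no longer appears.

Lemma 4.1 now gives a measurable $u$ with $(t,y(t),u(t))\in S$, $f(t,y(t),u(t))=\xi(t)$, and $a\eta(t)\le\theta(t)$ a.e. By (3.1), $\|\eta\|\le\theta+m$. Thus $\eta$ is integrable, and $\int_G a\eta\,d\mu\le\int_G\theta\,d\mu\le j$. ∎

**6. Existence theorems.** The first statement is Theorem 8.1 of [7]. The closedness and convexity of the sets $\bar Q(t,y)$, which are listed there, are contained in (Q).

**THEOREM 6.1** (Pareto-Lagrange problems). *Let $Z$ be reflexive, and let $\Lambda$ be a closed convex cone with the angle property. Assume* (C), ($\alpha_0$), *and* (Q). *Let $\Omega$ be nonempty and closed, with $\{x\}_\Omega$ sequentially relatively compact in $(X,\tau)$. Let $L$ and $M$ have the closure property and the convergence property relative to $\{x\}_\Omega$, and let at least one of them have the closed graph property. Then $I$ has a Pareto minimum in $\Omega$. In fact, $aI$ attains its minimum on $\Omega$ for every $a\in Z^*$ satisfying* (2.1).

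**PROOF.** By (3.1), $aI\ge-\int_G m\,d\mu$, so $j=\inf_\Omega aI$ is finite. Choose $(x_k,u_k)\in\Omega$ with $aI[x_k,u_k]\to j$. By compactness and the convergence properties, we may assume that $x_k\to x$, that $Lx_k\to\xi$ weakly, and that $Mx_k\to y$ in measure. The closed graph property gives $x\in X_0$, and the closure properties give $Lx=\xi$ and $Mx=y$.

Theorem 5.1 gives an admissible pair $(x,u)$ with $aI[x,u]\le j$. Since $\Omega$ is closed, it contains a pair $(x,\bar u)$ with $aI[x,\bar u]\le j$. This pair minimizes $aI$, and by §2 it is a Pareto minimum. ∎

In a Mayer problem there is no integrand $g$. The references to $g$ and $I[x,u]$ are deleted from (C) and from the definitions of admissibility and closedness. Property (Q) refers to the sets $Q(t,y)=f(t,y,U(t,y))$. The next statement is Theorem 6.1 of [7], which is derived there from a closure theorem of [10].

**THEOREM 6.2** (Pareto-Mayer problems). *With these conventions, assume* (C) *and* (Q), *and let $\Omega,L,M$ be as in Theorem* 6.1. *Let $\Lambda$ be a closed convex cone in any Banach space $Z$, and let $I:\{x\}_\Omega\to Z$ take values in $c+\Lambda$ for some $c\in Z$. Suppose that $aI$ is sequentially lower semicontinuous on $\{x\}_\Omega$ for some interior point $a$ of $\{b\in Z^*\mid b\ge0\text{ on }\Lambda\}$. Then $aI$ attains its minimum, and $I$ has a Pareto minimum.*

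**PROOF.** Since $aI\ge ac$, its infimum is finite. As before, there is a minimizing sequence $x_k\to x\in X_0$ with $Lx_k\to Lx$ weakly and $Mx_k\to Mx$ in measure. Apply Theorem 5.1 with cost space $\mathbb R$, cone $[0,\infty)$, and $g=0$, so that $\bar Q=[0,\infty)\times Q$. We obtain an admissible pair $(x,u)$. Hence $x\in\{x\}_\Omega$, and $x$ minimizes $aI$ by lower semicontinuity.

For some $r>0$ we have $(a-b)\lambda\ge0$ whenever $\|b\|\le r$ and $\lambda\in\Lambda$. Thus $a\lambda\ge r\|\lambda\|$, and §2 applies to $a/r$. ∎

**REMARK 6.1.** Theorem 6.1 also holds in an arbitrary Banach space $Z$ if $\Lambda$ has property $(\pi)$ of [7]. This means that, for some $a_0\in Z^*$ nonnegative on $\Lambda$, the sets $\{\lambda\in\Lambda\mid a_0\lambda\le\delta\}$, $\delta>0$, are relatively weakly compact. These sets are then bounded, so a multiple of $a_0$ satisfies (2.1). Moreover, every bounded sequence in $\Lambda$ has a weakly convergent subsequence, by the Eberlein–Šmulian theorem. Applied to $\bar\eta_n(t)-\phi(t)$, this replaces our only use of reflexivity.

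**EXAMPLE.** The angle property alone is not enough. Let $G=\mathbb R/\mathbb Z$ with Lebesgue measure, let $Z=L_1(G)$, and let $\Lambda$ be the cone of nonnegative functions. Then (2.1) holds with $az=\int_G z\,d\mu$.

Take $X=X_0=Y=\{0,1,1/2,1/3,\dots\}\subset\mathbb R$, $A=G\times Y$, and $U=\{0,1,2,\dots\}$. Take $B=\mathbb R$, $f=0$, $Lx=0$, and $Mx(t)=x$. Let $J_n(t)$ be the arc $[t,t+1/n]$, and define

$$U(t,0)=\{0\},\qquad g(t,0,0)=3\chi_G,$$

$$U(t,1/n)=\{n\},\qquad g(t,1/n,n)=(n+1)\chi_{J_n(t)}.$$

Let $\Omega$ consist of all admissible pairs. The hypotheses on $\Omega,L,M$ hold, as do (C) and ($\alpha_0$), with $K=G$ and $\phi=0$.

Property (Q) is clear at the isolated points $y=1/n$. To check it at $y=0$, let $E\subset G$ be measurable. The inequality

$$\int_E z\,d\mu+3\mu(E)\int_{J_N(t)}z\,d\mu\ge3\mu(E)$$

holds whenever $(z,0)\in\bar Q(t,y)$ and $y\le1/N$. It therefore holds on the closed convex hull of these sets. If $(z,0)$ lies in this hull for every $N$, then letting $N\to\infty$ gives $\int_E z\,d\mu\ge3\mu(E)$ for all $E$. Hence $z\ge3$ a.e., that is, $(z,0)\in\bar Q(t,0)$.

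Thus every hypothesis of Theorem 6.1 holds except reflexivity. The values of $I$ are $3\chi_G$ and $(1+1/n)\chi_G$, $n=1,2,\dots$, and none of them is Pareto minimal.

**Appendix.** Kuratowski's property (K) is obtained from (Q) by omitting "co". It is noted in [7], with reference to [8], that (K) suffices in finite dimensions. We prove this supplement here; it is not used above. The use of a superlinear function of the velocity for this purpose goes back to [8]; see also [6, Chapter 10].

**THEOREM A.1.** *If $B$ and $Z$ are finite dimensional, Theorems* 5.1 *and* 6.1 *remain true when* (Q) *is replaced by* (K) *together with the convexity of the sets $\bar Q(t,y)$, $y\in A(t)$, for almost every $t$. The same holds for Theorem* 6.2 *and the sets $Q(t,y)$ if $B$ is finite dimensional.*

**PROOF.** Property (Q) was used only to obtain (5.1). We keep the subsequence and the coefficients $c_{nk}$ from the proof of Theorem 5.1. It suffices to find an integrable $\theta$ with $\int_G\theta\,d\mu\le j$ such that (5.1) has a solution $w$ for almost every $t$.

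The sequence $\xi_k$ converges weakly in $L_1$. By the theorems of Dunford–Pettis and de la Vallée Poussin [13, Chapter II], there is a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, with $\Phi(r)/r\to\infty$ as $r\to\infty$, such that the functions $h_k=\Phi(\|\xi_k\|)$ satisfy $\int_G h_k\,d\mu\le1$. Put

$$\bar h_n=\sum_{k\ge n}c_{nk}h_k,\qquad \theta_i=\liminf_{n\to\infty}\,(a\bar\eta_n+\bar h_n/i),\qquad i=1,2,\dots.$$

Then $\theta_i\ge\theta_{i+1}\ge-m$, and $\int_G\theta_i\,d\mu\le j+1/i$ by Fatou's lemma. Thus $\theta=\lim_i\theta_i$ is integrable, and $\int_G\theta\,d\mu\le j$.

Fix $t$ outside the exceptional null sets and omit it from the notation. Let $P=\bar Q(t,y(t))$, a nonempty closed convex set, and put

$$d_k=\operatorname{dist}((\eta_k,\xi_k),P),\qquad N_k=1+a\eta_k+m+h_k\ge1+\|\eta_k\|+h_k.$$

We claim that $d_k/N_k\to0$. It is enough to consider subsequences on which $(\eta_k,\xi_k)$ either converges or tends to infinity in norm. In the first case the limit belongs to $P$ by (K), so $d_k\to0$. In the second case $N_k\to\infty$. Fix $(w_0,z_0)\in P$. Since $\eta_k-\phi\in\Lambda$, we also have $(w_0+\eta_k-\phi,z_0)\in P$. Hence, for each $\varepsilon>0$,

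$$d_k\le c+\|\xi_k\|\le c_\varepsilon+\varepsilon h_k,$$

with constants independent of $k$. So $\limsup d_k/N_k\le\varepsilon$, and the claim follows.

The distance to $P$ is a convex function. Therefore

$$\operatorname{dist}((\bar\eta_n,\bar\xi_n),P)\le(1+a\bar\eta_n+m+\bar h_n)\sup_{k\ge n}\frac{d_k}{N_k}.$$

For fixed $i$, take a subsequence along which $a\bar\eta_n+\bar h_n/i\to\theta_i$. Since $a\bar\eta_n+m\ge\|\bar\eta_n\|$ and $\bar h_n\ge0$, both $\bar\eta_n$ and $\bar h_n$ are bounded along it, and the right-hand side above tends to zero. A cluster point $w_i$ of this subsequence of $\bar\eta_n$ thus satisfies

$$(w_i,\xi)\in P,\qquad \|w_i\|-m\le aw_i\le\theta_i\le\theta_1.$$

The sequence $w_i$ is bounded, and any of its cluster points satisfies (5.1). ∎
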